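# Efficiently Enumerating Answers to Outer Joins and Optional Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal partial answers, introduced by Lutz and Przybyłko for ontology-mediated queries, also describe the results of SQL's outer joins and SPARQL's OPTIONAL operator. We classify self-join free queries of this kind, in data complexity, by one structural condition called admissibility. An expression built from inner, left, right and full outer equi-joins can be evaluated in time linear in input plus output if and only if it is admissible. The same condition characterizes enumeration with linear preprocessing and constant delay for expressions without full outer joins, and for well-designed pattern trees with projection under the maximal-mapping semantics. The lower bounds assume that triangles in unbalanced tripartite graphs cannot be detected in linear time. For the general class of queries that we study, this assumption is equivalent to the dichotomy. It also implies that full outer joins separate linear total time from constant delay. Under an additional conjecture on disjoint sets, we obtain a dichotomy for the standard semantics of projection in pattern trees whose optional nodes each bind an answer variable.

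## 1 Introduction

A join discards every object for which some requested value is missing. SQL avoids this with outer joins and SPARQL with the OPTIONAL operator. Both mark missing values by a placeholder, which is used only where no value can be supplied. Lutz and Przybyłko [15] introduced answers of this form for ontology-mediated queries (OMQs) and called them *minimal partial answers*. For guarded ontologies and conjunctive queries (CQs) that are acyclic and free-connex acyclic, they showed that these answers can be enumerated with linear preprocessing and constant delay, or *in* $\mathsf{DelayC}_{\mathsf{lin}}$. They also pointed out a resemblance to OPTIONAL, but did not pursue it.

For inner joins, the reach of such optimal algorithms is known. Acyclic joins can be *listed in linear time*, that is, in time linear in input plus output [20]. Subject to hypotheses from fine-grained complexity, a self-join free CQ is in $\mathsf{DelayC}_{\mathsf{lin}}$ exactly if it is acyclic and free-connex acyclic [2, 5]. We are not aware of a corresponding result for outer joins or OPTIONAL. Work on enumeration for pattern trees [13] and full disjunctions [10] treats the query as part of the input and lets the delay grow with the database.

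The aim of this paper is to supply such classifications. Acyclicity alone does not predict the outcome.

**Example 1.1.** Consider the following queries about flights, where joins equate attributes of the same name:

- $E_1 = (\mathsf{Leg}_1(x,y) ⋈ \mathsf{Leg}_2(y,z))\ ⟕\ \mathsf{Direct}(x,z)$,
- $E_2 = \mathsf{Direct}(x,z)\ ⟕\ (\mathsf{Leg}_1(x,y) ⋈ \mathsf{Leg}_2(y,z))$,
- $E_3 = (\mathsf{Origin}(x)\times\mathsf{Dest}(z))\ ⟕\ (\mathsf{Leg}_1(x,y) ⋈ \mathsf{Leg}_2(y,z))$.

The complete answers to $E_1$ and $E_2$ are the same triangles. The incomplete answers to $E_3$ are the zero entries of a Boolean matrix product. Nevertheless, $E_1$ and $E_3$ are in $\mathsf{DelayC}_{\mathsf{lin}}$. In contrast, $E_2$ cannot even be listed in linear time unless triangles can be detected in linear time.

We work with *outer queries*, a class of OMQs that captures outer join expressions, well-designed pattern trees and full disjunctions. An outer query has one CQ for each possible set of bound positions. It is *admissible* if each of these CQs can be made acyclic and free-connex acyclic by adding atoms over variables that a less informative CQ already binds. This is a form of tree projection [12], modeled on the union extensions of Carmeli and Kröll [8]. For unions of self-join free CQs, such extensions are known to characterize tractability, conditionally, when there are two CQs [6]. Outer queries may have any number of CQs and are not monotone.

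Section 3 shows that admissible outer queries can be listed in linear time. Section 4 improves this to $\mathsf{DelayC}_{\mathsf{lin}}$ for admissible queries that are *rooted*. Pattern trees and expressions without full outer joins are always rooted. The difficulty is that no tuple may be output before we know that it cannot be improved. We also give an admissible expression with full outer joins for which finding a single answer is as hard as triangle detection. This contrasts with CQs, where listing algorithms can be converted into enumeration algorithms with polylogarithmic overhead [7].

Section 5 proves that no inadmissible outer query can be listed in linear time, assuming a conjecture on unbalanced triangle detection. Following Bringmann and Carmeli [6], we place the large part of a graph on a variable that the other CQs do not output. The main new ingredient is a characterization of the hypergraphs that cannot be made acyclic by adding edges within a given set. Conversely, the dichotomy is false if the conjecture fails.

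Section 6 turns to the standard semantics of projection in SPARQL, which keeps some non-minimal answers. If every optional node binds an answer variable, then exactly one further pattern causes hardness, conditional on a second conjecture.

Proofs of the translations and of some standard facts are in the appendix.

## 2 Preliminaries

**Databases and CQs.** A *database* $D$ is a finite set of facts over constants, and $\|D\|$ is its size. A CQ has at least one atom and contains no constants. It is *self-join free* if no relation symbol occurs in it twice. We view a CQ as a hypergraph whose edges are the variable sets of its atoms. The *restriction* of a hypergraph to a set $X$ has the edges $e\cap X$. We write $H_q$ for the restriction of a CQ $q$ to its answer variables.

**Acyclicity.** A hypergraph is *acyclic* if it has a join tree. A *hole* is a chordless cycle of length at least four. By [4], a hypergraph is acyclic if and only if its Gaifman graph has no hole and every clique of that graph is contained in an edge. Hence acyclicity is preserved by restrictions and disjoint unions. It is unaffected by adding or removing an edge that is contained in another edge.

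As in [15], a CQ is *free-connex acyclic* if it becomes acyclic when the set of its answer variables is added as an edge, the *head edge*. Such a CQ need not be acyclic.

**Lemma 2.1.** *A free-connex acyclic CQ $q$ is acyclic if and only if $H_q$ is.*

**Outer Queries.** A *wildcard tuple* $t$ consists of constants and the symbol $\ast$. Its *support* $\mathrm{supp}(t)$ is the set of positions that do not hold $\ast$. The tuple $t|_Z$ agrees with $t$ on the positions in $Z$ and has $\ast$ elsewhere. We write $t\preceq t'$ if $t'=t|_{\mathrm{supp}(t')}$, so smaller tuples are more informative.

A *rule* $p$ is a self-join free CQ whose head is a tuple of wildcards and variables, possibly with repetitions. Its answers $p(D)$ are wildcard tuples with a common support $\mathrm{supp}(p)$. Its set of relation symbols is $\mathrm{rel}(p)$. An *outer query* is a finite non-empty set $P$ of rules, with heads of equal length and pairwise distinct supports, that satisfies the following conditions.

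- **(O1)** $\mathrm{supp}(p')\subseteq\mathrm{supp}(p)$ if and only if $\mathrm{rel}(p')\subseteq\mathrm{rel}(p)$. We then write $p'\sqsubseteq p$.
- **(O2)** If $p'\sqsubseteq p$, there is a homomorphism from $p'$ to $p$ that maps quantified variables to quantified variables and, for each $i\in\mathrm{supp}(p')$, the $i$-th head entry of $p'$ to that of $p$.
- **(O3)** If $p_1\neq p_2$ are *lower covers* of $p$, that is, maximal rules strictly below $p$, then $\mathrm{rel}(p)=\mathrm{rel}(p_1)\cup\mathrm{rel}(p_2)$.

The set $P(D)^\ast$ of *minimal partial answers* consists of the $\preceq$-minimal tuples in $\bigcup_{p\in P}p(D)$. These are the minimal partial answers, in the sense of [15], to an OMQ with an atomic query $\mathsf{Ans}(\bar x)$. Its ontology has one tuple-generating dependency (TGD) per rule, with existential variables in place of the wildcards.

By (O2), $t\in p(D)$ and $p'\sqsubseteq p$ imply $t|_{\mathrm{supp}(p')}\in p'(D)$. Every tuple in $p(D)$ is the restriction to $\mathrm{supp}(p)$ of a minimal partial answer, so

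$$\sum_{p\in P}|p(D)|\le |P|\cdot|P(D)^\ast|. \tag{1}$$

We call $P$ *rooted* if it also satisfies the next condition.

- **(O4)** The supports are closed under union and intersection. We write $p_1\vee p_2$ and $p_1\wedge p_2$ for the corresponding rules. Moreover, $\mathrm{rel}(p_1\vee p_2)=\mathrm{rel}(p_1)\cup\mathrm{rel}(p_2)$, and the equivalence relation "holds the same variable" on $\mathrm{supp}(p_1\vee p_2)$ is generated by those of $p_1$ and $p_2$.

**Outer Joins.** A *join expression* is built from relation symbols with disjoint non-empty attribute lists, each used once. The operators are inner join $⋈_\theta$, left outer join $⟕_\theta$ and full outer join $⟗_\theta$. Right outer joins are obtained by swapping operands. The condition $\theta$ is a possibly empty conjunction of equalities between an attribute of each operand. The semantics is that of SQL on null-free sets, with $\ast$ for NULL. In particular, an equality that involves $\ast$ is false.

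The *full disjunction* [11, 10] of a self-join free set of atoms has one rule for every non-empty connected subset. The heads have one position for each column of each atom.

**Pattern Trees.** A self-join free well-designed *pattern tree* $T$ [14] is a rooted tree with a tuple of distinct answer variables. Each node carries a non-empty set of atoms, no relation symbol occurs twice in $T$, and the nodes in which any given variable occurs are connected. A variable is *new* in the topmost such node. A node is *visible* if some answer variable is new in it.

A *subtree* $S$ contains the root and is closed under parents. Its *children* are the nodes outside $S$ with a parent in $S$. It defines a rule $q_S$ with $\ast$ for the answer variables that do not occur in $S$. A *match* is a pair $(S,h)$ with $h$ a homomorphism from $q_S$ to $D$. It is *maximal* if $h$ extends to no child of $S$. The *standard semantics* $T(D)$ consists of the heads of the maximal matches. The *maximal-mapping semantics* $T(D)^\ast$ consists of the $\preceq$-minimal tuples in $T(D)$ [3]. Without quantified variables, the two coincide.

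**Proposition 2.2.**
1. *For every join expression $E$, one can construct an outer query $P_E$ with $E(D)=P_E(D)^\ast$ for all $D$. It is rooted if $E$ has no full outer join.*
2. *For every pattern tree $T$, one can construct a rooted outer query $P_T$ with $T(D)^\ast=P_T(D)^\ast$ and $T(D)\subseteq\bigcup_{p\in P_T}p(D)$ for all $D$. Its rules are the $q_S$ such that every leaf of $S$ other than the root is visible.*
3. *Every full disjunction is an outer query in which each rule with at least two atoms has at least two lower covers.*

We call $E$ or $T$ admissible if $P_E$ or $P_T$ is.

**Machine Model.** Queries are fixed. We use RAMs with logarithmic word size, unit-cost arithmetic, and lookup tables indexed by tuples of constant length. As in [15], $\mathsf{DelayC}_{\mathsf{lin}}$ permits polynomial memory.

**Conjectures.** The *triangle conjecture* says that triangles in graphs with $m$ edges cannot be detected in time $O(m)$. Our lower bounds use the following.

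- *Unbalanced triangle conjecture.* There is no $c$ such that triangles in tripartite graphs with $m$ edges and parts $U,V,W$ can be detected in time $O(m+(|U|+|V|)^c)$.
- *Disjoint pair conjecture.* Given two families of sets, one cannot decide in linear time whether some set in the first is disjoint from some set in the second.

The first implies the triangle conjecture. It follows from the VUTD hypothesis of [6], which excludes time $O(n^{1+\alpha})$ for $|W|=n$ and $|U|=|V|=\Theta(n^\alpha)$, for all $\alpha\in(0,1]$: take $\alpha=1/c$. The second follows from the orthogonal vectors hypothesis [19] and is used only in Section 6. We do not rely on the 3SUM or APSP hypotheses, which were recently refuted [1].

## 3 Listing in Linear Time

For $p'\sqsubset p$, the variables that $p$ *inherits* from $p'$ are those at the positions $\mathrm{supp}(p')$ in the head of $p$. An *auxiliary atom* for $p$ has a fresh relation symbol and uses only variables inherited from a single rule $p'\sqsubset p$. The rule $p$ is *admissible* if adding suitable auxiliary atoms makes it acyclic and free-connex acyclic. An outer query is admissible if all its rules are. This is decidable by a finite search.

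**Theorem 3.1.** *The minimal partial answers to an admissible outer query can be listed in linear time.*

We first restate the definition in a more convenient form.

**Lemma 3.2.** *A rule $p$ is admissible if and only if it is free-connex acyclic and $H_p$ can be made acyclic by adding auxiliary atoms. If $p_1\ne p_2$ are lower covers of $p$, the latter is achieved by two atoms over the variables inherited from $p_1$ and $p_2$.*

*Proof.* Auxiliary atoms are contained in the head edge, so they do not affect free-connex acyclicity. The first claim thus follows from Lemma 2.1. Let $X_1,X_2$ be the sets inherited from $p_1,p_2$. By (O3), every atom of $p$ is the image of an atom of some $p_i$. By (O2), its answer variables then lie in $X_i$. So $H_p$ with $X_1$ and $X_2$ added has at most two maximal edges and is acyclic. ∎

For later use, we make the algorithm incremental. The building block is the following result of Wang, Hu, Dai and Yi [18], which we reprove in the appendix.

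**Lemma 3.3.** *Let $q$ be self-join free, acyclic and free-connex acyclic. Starting from the empty database, one can insert facts one at a time and produce the new answers to $q$ after each insertion. At every moment, the time spent is linear in the number of facts inserted plus the number of answers produced.*

**Lemma 3.4.** *The same holds for $\bigcup_{p\in P}p(D)$ when $P$ is an admissible outer query.*

*Proof.* Run the algorithm of Lemma 3.3 for each rule, extended by its auxiliary atoms. After each insertion, process the rules in an order compatible with $\sqsubseteq$.

When $p'$ produces a tuple $t$, consider each auxiliary atom of a rule $p$ that takes its variables from $p'$. If $t$ has equal values wherever the head of $p$ has equal variables, then $t$ assigns values to the variables of that atom. Insert the resulting fact unless it is already present.

Every answer to $p$ restricts to an answer to $p'$, so the auxiliary atoms exclude no answer to $p$. By induction along $\sqsubseteq$, each rule therefore produces exactly its answers on the current database. Each produced tuple causes a constant number of insertions, which gives the time bound. ∎

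*Proof of Theorem 3.1.* Insert all facts of $D$. For each produced $t\in p(D)$ and each $p'\sqsubset p$, mark $t|_{\mathrm{supp}(p')}$ in a table. By (O1), the unmarked produced tuples form $P(D)^\ast$. By (1), the time is $O(\|D\|+|P(D)^\ast|)$. ∎

## 4 Enumeration with Constant Delay

**Theorem 4.1.** *Enumerating minimal partial answers is in $\mathsf{DelayC}_{\mathsf{lin}}$ for outer queries that are rooted and admissible.*

The listing algorithm finds less informative tuples first, and it may learn only at the very end that they are minimal. We shall run it on parts of the answer set that are large enough to be useful and small enough to be completed. By the following variant of the Cheater's Lemma [8], this suffices.

**Lemma 4.2.** *Suppose that for every database $D$ and number $n$ one can compute, in time $O(\|D\|+n)$, $n$ distinct answers to a query, or all answers if there are fewer. Then enumeration is in $\mathsf{DelayC}_{\mathsf{lin}}$.*

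Fix a rooted admissible $P$ and a database $D$.

**Cells.** A *cell* is a pair $(r,\bar c)$ of a rule and a wildcard tuple whose support $Z$ is contained in $\mathrm{supp}(r)$. Unless $r$ is the least rule, we also require $\mathrm{supp}(r_0)\subseteq Z$ for some lower cover $r_0$ of $r$. The *tuples of the cell* are the $t\in p(D)$ with $p\sqsupseteq r$ and $t|_Z=\bar c$. Let $M(r,\bar c)$ be the set of minimal ones.

Any answer to a rule that improves a tuple of the cell is itself in the cell. Hence $M(r,\bar c)\subseteq P(D)^\ast$, with equality for the least rule and $\bar c=(\ast,\dots,\ast)$. The bound (1) also holds within each cell.

For $p\sqsupseteq r$, let $p-Z$ be $p$ with the variables at the positions $Z$ deleted from all atoms. The crucial point is that a cell can be evaluated without help from rules outside it.

**Lemma 4.3.** *Let $(r,\bar c)$ be a cell and $p\sqsupseteq r$. Then $p-Z$ can be made acyclic and free-connex acyclic by auxiliary atoms that take their variables from rules $p'$ with $r\sqsubseteq p'\sqsubset p$.*

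*Proof.* Deleting variables preserves acyclicity and free-connex acyclicity. This settles the case that $r$ is the least rule. In the other cases it suffices, by Lemma 2.1, to make $G:=H_{p-Z}$ acyclic. If $p$ has two lower covers that are $\sqsupseteq r$, Lemma 3.2 applies.

Otherwise, let $p^-$ be the unique lower cover of $p$ with $p^-\sqsupseteq r$ if $p\neq r$, and let $p^-=r_0$ if $p=r$. Choose $i\in\mathrm{supp}(p)\setminus\mathrm{supp}(p^-)$, and let $p_1$ be the least rule whose support contains $i$. We make three observations.

*(a) $p_1$ has a unique lower cover $p_1^-$, and $p_1^-\sqsubseteq p^-$.* Since $i\notin\mathrm{supp}(p^-)$, the rule $p_1$ is not the least rule. The join $p_1^-$ of all rules strictly below $p_1$ misses $i$, so it is the unique lower cover. The rule $p_1^-\vee p^-$ lies between $p^-$ and $p$ and misses $i$. It therefore equals $p^-$.

*(b) $p=p_1\vee r$.* We have $r\sqsubseteq p_1\vee r\sqsubseteq p$. If the second inequality were strict, then $p\ne r$ and $p_1\vee r\sqsubseteq p^-$, which contradicts the choice of $i$.

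*(c) There is $p_2\sqsubseteq p^-$ with $p=p_1\vee p_2$ and $\mathrm{supp}(p_1)\cap\mathrm{supp}(p_2)\subseteq Z$.* The rule $(p_1\wedge r)\vee r_0$ is $r$ or $r_0$. If it is $r$, then (b) gives $p=p_1\vee r_0$, and we take $p_2=r_0$. If it is $r_0$, then $p_1\wedge r\sqsubseteq r_0$. This forces $p\neq r$, since otherwise $p_1\sqsubseteq r_0=p^-$. We may thus take $p_2=r$.

Identify each answer variable with its class of positions. By (O4) and (c), a class of $p$ that avoids $Z$ is a single class of $p_1$ or a single class of $p_2$. This partitions the vertices of $G$ into sets $V_1$ and $V_2$. Every atom of $p$ is the image of an atom of some $p_j$, and by (O2) its vertices in $G$ then lie in $V_j$. So $G$ is the disjoint union of the restriction of $H_{p_1}$ to $V_1$ and a hypergraph on $V_2$.

Add the auxiliary atoms that make $H_{p_1}$ acyclic, restricted to $V_1$, and one atom on all of $V_2$. The result is acyclic. By (a) and (c), all variables in the added atoms are inherited from $p^-$. If $p\neq r$, we are done. If $p=r$, then $\mathrm{supp}(p^-)\subseteq Z$, so the added atoms are empty and can be omitted. ∎

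Consequently, the algorithm of Lemma 3.4 applies to the tuples of a cell. We substitute the values $\bar c$ into the rules above $r$, selecting and projecting each fact accordingly when it is inserted. A rule for which the substitution is inconsistent produces nothing. There are finitely many pairs $(r,Z)$, so the constants in the time bound depend only on $P$.

**Finding $n$ Answers.** The procedure $\mathsf{find}(r,\bar c,n)$ returns $\min\{n,|M(r,\bar c)|\}$ elements of $M(r,\bar c)$.

*Case 1: $Z\neq\mathrm{supp}(r)$.* Choose $i\in\mathrm{supp}(r)\setminus Z$ and a column of a relation $R$ in which $r$ has its $i$-th head entry. By (O2), every $p\sqsupseteq r$ also has its $i$-th head entry in this column. Let $a_1,a_2,\dots$ be the values in the column. Run the incremental algorithm for the cell. First insert all facts of other relations, then the $R$-facts with value $a_1$, then those with value $a_2$, and so on.

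By self-join freeness, the tuples produced while inserting the group of $a_j$ are exactly the tuples $t$ of the cell with $t_i=a_j$. Tuples from different groups are incomparable. Stop as soon as $2|P|n$ tuples have been produced, and proceed as follows.

1. If the run finished earlier, extract $M(r,\bar c)$ by marking and return up to $n$ of its elements.
2. Otherwise, if the completed groups contain at least $|P|n$ tuples, then they contain at least $n$ elements of $M(r,\bar c)$, by the argument for (1). Extract and return $n$ of them.
3. Otherwise, the current group $a_j$ contains more than $|P|n$ tuples, and thus more than $n$ minimal ones. Return $\mathsf{find}(r,\bar c',n)$, where $\bar c'$ is $\bar c$ with $a_j$ at position $i$.

*Case 2: $Z=\mathrm{supp}(r)$.* For every rule $r'$ that has $r$ as a lower cover, $(r',\bar c)$ is a cell. Together, these cells contain all tuples of $(r,\bar c)$ except possibly $\bar c$. Call $\mathsf{find}(r',\bar c,n)$ for each $r'$.

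If some call returns a tuple, then $\bar c$ is not minimal and $M(r,\bar c)$ is the union of the sets $M(r',\bar c)$. Return up to $n$ distinct tuples from the results. If there are fewer than $n$, then every call returned its whole set, so none is missing.

If no call returns a tuple, return $\bar c$ if $\bar c\in r(D)$ and nothing otherwise. This test takes linear time because $r-Z$ is acyclic.

*Proof of Theorem 4.1.* Each call takes time $O(\|D\|+n)$ apart from its recursive calls. Every recursive call enlarges $Z$ or $r$, so the number of calls depends only on $P$. Apply Lemma 4.2 to the cell formed by the least rule and $(\ast,\dots,\ast)$. ∎

The result carries over to guarded ontologies when answer variables range over database constants.

**Corollary 4.4.** *Let $P$ be rooted and admissible and $\mathcal O$ a finite set of guarded TGDs. The minimal tuples among the certain answers to the rules of $P$ under $\mathcal O$ can be enumerated in $\mathsf{DelayC}_{\mathsf{lin}}$.*

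*Proof.* The query-directed chase [15, Proposition 3.3 and Lemma C.1] yields, in linear time, a database $D'$ on which the answers to each rule that use only constants of $D$ are exactly its certain answers. Any two rules lie below a common rule. By (O2), whether a column holds an answer variable is thus independent of the rule. Delete the facts of $D'$ that have a value from outside $D$ in such a column, and apply Theorem 4.1. ∎

Full disjunctions are not rooted in general, but they admit a simpler argument.

**Proposition 4.5.** *Every full disjunction can be enumerated in $\mathsf{DelayC}_{\mathsf{lin}}$.*

*Proof.* It is admissible by Proposition 2.2 and Lemma 3.2. Index each relation by every subset of its columns. Any answer to a rule can then be extended to a minimal partial answer in constant time, by greedily adding one fact at a time. Run the algorithm of Lemma 3.4 until it finishes or has produced $|P|n$ tuples, and extend these. Each minimal partial answer arises at most $|P|$ times, so Lemma 4.2 applies. ∎

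In general, however, rootedness cannot be dropped.

**Theorem 4.6.** *There is a join expression that can be listed in linear time, but for which no algorithm finds even one answer in time $O(\|D\|)$, unless the triangle conjecture fails.*

*Proof.* Let $L_1,L_1',L_2,L_2'$ be copies of $R(k,x,y)⋈S(y,z)$ over distinct relation symbols. Let $F_j=L_j⟗L_j'$, joined on $x$ and $z$. The *key* of a tuple of $F_j$ is the pair of its two $k$-values. Let $E=F_1⟗F_2$, joined on the key. The rules of $P_E$ are four acyclic ones and three that have two lower covers each. So $E$ is admissible and Theorem 3.1 applies.

Take a loop-free graph with at least one edge. For every edge, in both directions $(a,b)$, put the following facts into each copy:

$$R(1,a,\langle 1,b\rangle),\quad S(\langle 1,a\rangle,b),\quad R(2,a,\langle 2,a\rangle),\quad S(\langle 2,a\rangle,b).$$

The tuples with $k=1$ describe walks of length two, and those with $k=2$ describe edges. They share a pair of endpoints exactly if the graph has a triangle. Finally, exchange the $k$-values $1$ and $2$ in $L_2'$ only.

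Every tuple of $L_j$ joins with its copy in $L'_j$ and vice versa, so the answers to $F_j$ contain no wildcards. Without a triangle, $F_1$ has the keys $(1,1),(2,2)$ and $F_2$ has the keys $(1,2),(2,1)$. Every answer to $E$ then contains wildcards. With a triangle, both have all four keys, and no answer to $E$ contains a wildcard. ∎

## 5 Lower Bounds

**Theorem 5.1.** *The following are equivalent:*
1. *the unbalanced triangle conjecture holds;*
2. *no inadmissible outer query can be listed in linear time;*
3. *no inadmissible rooted outer query is in $\mathsf{DelayC}_{\mathsf{lin}}$.*

Together with Proposition 2.2 and Theorems 3.1 and 4.1, this yields the announced dichotomies.

**Corollary 5.2.** *Assume the unbalanced triangle conjecture. A self-join free join expression can be listed in linear time if and only if it is admissible. For such expressions without full outer joins, and for self-join free pattern trees under the maximal-mapping semantics, enumeration is in $\mathsf{DelayC}_{\mathsf{lin}}$ if and only if the query is admissible.*

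Clearly, (2) implies (3) in Theorem 5.1. To derive (2) from (1), we must keep the less informative rules from having many answers. All variables but one will therefore get small domains.

It is not enough to look for a hole or an uncovered clique through the remaining variable. For instance, take the four edges $\{y,x_i,x_{i+1}\}$, with indices modulo four. Adding edges on the $x_i$ cannot make this hypergraph acyclic, yet $y$ lies on no hole and in no uncovered clique. The following notion covers all cases.

A *hoop at* a vertex $y$ consists of a vertex set $Y\ni y$ and distinct vertices $x_1,\dots,x_\ell\notin Y$, $\ell\ge2$, such that:

- **(H1)** each of the sets $Y\cup\{x_1\}$, $Y\cup\{x_\ell\}$ and $\{x_i,x_{i+1}\}$, $i<\ell$, is contained in an edge;
- **(H2)** no edge contains three of the $x_i$;
- **(H3)** every edge that contains $Y$ meets $\{x_1,\dots,x_\ell\}$ in $\emptyset$, $\{x_1\}$ or $\{x_\ell\}$.

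**Lemma 5.3.** *If a hypergraph $H$ cannot be made acyclic by adding subsets of a vertex set $X$, then it has a hoop at some $y\notin X$.*

*Proof.* Assume there is no such hoop, and let $G$ be the Gaifman graph. Every $y\notin X$ then has three properties.

*(a) Every clique that contains $y$ is contained in an edge.* Otherwise, take a minimal counterexample $C$. It has at least three elements. Any two $x_1,x_2\in C\setminus\{y\}$ form a hoop with $Y=C\setminus\{x_1,x_2\}$.

*(b) No hole contains $y$.* A hole $y,x_1,\dots,x_\ell$ gives a hoop with $Y=\{y\}$.

*(c) No hole consists of neighbors of $y$.* Such a hole $x_0,x_1,\dots,x_\ell$ gives a hoop with $Y=\{y,x_0\}$. Here (H1) follows from (a).

A *minimal separator* is a vertex set $B$ such that $G-B$ has two components in each of which every vertex of $B$ has a neighbor. By Parra and Scheffler [16], turning suitable minimal separators of $G$ into cliques yields a graph $G'$ without holes. Let $uv$ be an edge of $G'$ that is not in $G$. Shortest paths from $u$ to $v$ through the two components form a hole $C$ of $G$. By (b), $C\subseteq X$. In particular, $u,v\in X$.

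Suppose that some $y\notin X$ is adjacent to both $u$ and $v$. By (c), $C$ contains a maximal non-empty arc of non-neighbors of $y$. Let $a$ and $b$ be the vertices of $C$ next to the two ends of this arc. If they were equal or adjacent, they would be the only neighbors of $y$ on $C$. This is impossible since $u$ and $v$ are distinct and non-adjacent in $G$. So $y$, $a$, the arc and $b$ form a hole, contradicting (b).

It follows that a clique of $G'$ with a vertex outside $X$ is a clique of $G$. By (a), it is contained in an edge of $H$. Add to $H$ all cliques of $G'$ that lie within $X$. The result has Gaifman graph $G'$ and covers all its cliques. It is thus acyclic, a contradiction. ∎

We next encode triangle detection in a hoop. Spreading the large part over several variables is an idea that [6] uses for hypercliques.

**Lemma 5.4.** *Let $H$ have a hoop at $y$. Given a tripartite graph with $m$ edges and parts $U,V,W$, let $s=|U|+|V|$. In time $O(m)+s^{O(1)}$, one can construct a domain for each vertex of $H$ and a relation $R_e$ for each edge $e$ such that all domains except that of $y$ have size at most $s^2$, and the join of the $R_e$ is non-empty if and only if the graph has a triangle.*

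*Proof.* We may assume that all parts are non-empty and $|W|\le m$. Give each vertex in $Y\setminus\{y\}$ a domain of size $s^2$, and give $y$ one of size $\lceil |W|/s^{2(|Y|-1)}\rceil$. There are $L\le m+s^{2|Y|}$ assignments to $Y$. After adding isolated vertices to $W$, we identify them with the elements of $W$.

The domain of $x_1$ is $U$, that of $x_2,\dots,x_\ell$ is $V$, and all other domains are singletons. Impose these constraints:

- the value of $Y$ is adjacent to that of $x_1$;
- the value of $x_1$ is adjacent to that of $x_2$;
- $x_i$ and $x_{i+1}$ have the same value, for $2\le i<\ell$;
- the value of $x_\ell$ is adjacent to that of $Y$.

Let $R_e$ contain the assignments to $e$ that satisfy all constraints whose vertices lie in $e$. By (H1), every constraint is enforced, so the tuples of the join correspond to triangles.

It remains to bound the work for each $e$. If $y\notin e$, there are only $s^{O(1)}$ assignments. If $e$ misses another vertex of $Y$, then by (H2) there are at most $(L/s^2)\cdot s^2=L$ assignments. If $Y\subseteq e$, then by (H3) either $R_e$ consists of $L$ tuples, or it can be read off the edges between $W$ and one of $U,V$. ∎

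*Proof of Theorem 5.1, (1)⇒(2).* Let $p\in P$ be inadmissible. We define $H$ and $X$ in two cases.

- If $p$ is not free-connex acyclic, let $H$ be $p$ with its head edge and let $X$ be that edge.
- Otherwise, $p$ has at most one lower cover by Lemma 3.2. Let $H$ be $p$, and let $X$ be the set inherited from that cover, or $\emptyset$ if there is none.

In both cases, Lemma 5.3 gives a hoop at some $y\notin X$. Given a tripartite graph, apply Lemma 5.4. Let $D$ interpret each atom of $p$ by the relation for its edge, and leave all other relations empty.

Only rules $p'\sqsubseteq p$ can have answers on $D$, so all tuples of $p(D)$ are minimal. For $p'\sqsubset p$, (O2) shows that each value in an answer to $p'$ comes from the domain of a variable in $X$. Hence $|p'(D)|\le s^{O(1)}$.

In the first case, also $|p(D)|\le s^{O(1)}$, and there is a triangle exactly if some answer to $p$ satisfies $R_X$. In the second case, there is a triangle exactly if $p(D)\neq\emptyset$. In both cases, a triangle-free graph yields only $s^{O(1)}$ minimal partial answers.

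Now run a linear-time listing algorithm for the number of steps it may need on a triangle-free instance, which is $O(m)+s^{O(1)}$. If it has not finished, there is a triangle. If it has, its output decides the question. This refutes the conjecture. ∎

*Proof of Theorem 5.1, (3)⇒(1).* Suppose triangles can be detected in time $O(m+s^c)$, where $c\geq 2$ is an integer. Put $d=c+3$ and consider the rules

$$p_0(x_1,\dots,x_d,z_1,\dots,z_d,\ast)\leftarrow\bigwedge_{i\le d}\big(A_i(x_i)\wedge B_i(z_i)\big),$$

$$p_1(x,\dots,x,z,\dots,z,x)\leftarrow R(y,x)\wedge S(y,z)\wedge\bigwedge_{i\le d}\big(A_i(x)\wedge B_i(z)\big).$$

They form a rooted outer query, and $p_1$ is not free-connex acyclic. We show that the query is in $\mathsf{DelayC}_{\mathsf{lin}}$.

Let $U=\bigcap_iA_i$, $V=\bigcap_iB_i$ and $s=|U|+|V|$. Discard the $R$-facts whose second value is not in $U$ and the $S$-facts whose second value is not in $V$. If $|U||V|\le1$, then $p_1(D)$ is computable in linear time and enumeration is easy. So assume $|U||V|\ge2$.

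We first compute $p_1(D)$ in time $O(\|D\|+s^d)$, in the manner of [17]. Each value of $y$ occurs in at most $s$ remaining $R$- and $S$-facts. Split these values into batches with $\Theta(s^c)$ facts each, the last one possibly smaller. Maintain the pairs in $U\times V$ for which no witness $y$ has been found.

For each batch, test in time $O(s^c)$ whether its facts form a triangle with one of these pairs. If so, process the batch by brute force in time $O(s^{c+1})$. This removes a pair and therefore happens at most $s^2$ times. The claimed bound follows.

Now we apply Lemma 4.2. Call a tuple in $U^d\times V^d$ *diagonal* if both halves are constant. Every other tuple, followed by $\ast$, is a minimal partial answer. Among tuples that differ only in one fixed coordinate, at most one is diagonal. So for $n\le(|U||V|)^d/2$, we can produce $n$ answers in time $O(\|D\|+n)$.

For larger $n$, we have $s^d=O(n)$ because $s\le2|U||V|$. We then compute $p_1(D)$ and generate up to $n$ tuples of $p_0(D)$, replacing each by its extension in $p_1(D)$ if it has one. ∎

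## 6 The Standard Semantics of Projection

Under the standard semantics, a tuple with wildcards is an answer as soon as one of its witnesses cannot be extended. This is a new source of hardness.

**Example 6.1.** Let $T$ have the root $\mathsf{Person}(y)\wedge\mathsf{Topic}(u)$, the child $\mathsf{Wrote}(y,w)\wedge\mathsf{About}(w,u)$, and the answer variables $u,w$. It is admissible. But $(b,\ast)\in T(D)$ means that some person has written nothing on the topic $b$, which is a question about disjoint sets.

Let $c$ be a node other than the root, and let $S_c$ be the path from the root to $c$. A *component* of $c$ is a connected component $K$ of the Gaifman graph of the atoms of $c$, restricted to the variables that are new in $c$. Its *interface* $I_K$ consists of the variables outside $K$ that share an atom of $c$ with a variable in $K$.

A *gap* consists of such $c$ and $K$ and distinct $y,u\in I_K$ such that $y$ is quantified and no atom in $S_c$ contains both $y$ and $u$.

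**Theorem 6.2.** *Let $T$ be a self-join free pattern tree in which all nodes other than the root are visible.*
1. *If $T$ is admissible and has no gap, then enumerating $T(D)$ is in $\mathsf{DelayC}_{\mathsf{lin}}$.*
2. *Otherwise, $T(D)$ cannot be listed in linear time, unless the unbalanced triangle conjecture or the disjoint pair conjecture fails.*

*Proof of (1).* It suffices to list $T(D)$ in time $O(\|D\|+|T(D)^\ast|)$. Indeed, for Lemma 4.2 we first ask $\mathsf{find}$ for $n$ elements of $T(D)^\ast\subseteq T(D)$, and we list $T(D)$ if there are fewer.

Every subtree $S$ gives a rule of $P_T$. Compute all sets $q_S(D)$ by Lemma 3.4, and store the restrictions of their tuples in tables. We show how to test in constant time whether a given $t\in q_S(D)$ lies in $T(D)$. As in work on CQs with negation [5, 21], we use inclusion–exclusion.

For a set $C$ of children of $S$, let $n_C(t)$ count the homomorphisms from $q_S$ with head $t$ that extend to every node in $C$. Distinct children share only variables of $S$, so these are the homomorphisms that extend to $q_{S\cup C}$. Since $t$ determines $S$, we have $t\in T(D)$ if and only if

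$$\sum_C(-1)^{|C|}n_C(t)>0.$$

Call a component *mixed* if its interface contains a quantified variable.

*Claim. If $K$ is a mixed component of $c$, then some atom in $S_c$ contains $I_K$, and the restriction of $q_{S_c}$ to $K\cup I_K$ is acyclic.*

As there is no gap, $I_K$ is a clique in $q_{S_c}$ with its head edge. This hypergraph is acyclic, so some edge contains $I_K$. It is not the head edge because $K$ is mixed. Next, $q_{S_c}$ is acyclic together with its auxiliary atoms, and these avoid the variables that are new in $c$. After restriction to $K\cup I_K$, they lie within $I_K$ and can be dropped. This proves the claim.

For mixed $K$, project the atoms in $S_c$ to $K\cup I_K$, join them, and project the result to $I_K$. By the claim, Yannakakis' algorithm [20] computes this relation $J_K$ in linear time. Let $c$ be a child of $S$ and $h$ a homomorphism from $q_S$. If $h$ extends to $c$, then it satisfies $J_K$. If it satisfies $J_K$, then it extends to the atoms of $c$ that meet $K$.

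Let $q'_C$ consist of $q_S$, the projections of the atoms in $C$ to the variables of $S$, and the atoms $J_K(I_K)$ for the mixed components of the nodes in $C$. By the claim, each $I_K$ is contained in another edge. Without the $I_K$, the hypergraph of $q'_C$ with its head edge is a restriction of that of $q_{S\cup C}$ with its head edge. So $q'_C$ is free-connex acyclic.

If $t$ is not the restriction of a tuple in $q_{S\cup C}(D)$, then $n_C(t)=0$. Otherwise, a witness for such a tuple supplies values for all components that are not mixed, since $t$ fixes their interfaces. In that case, $n_C(t)$ is the number of homomorphisms from $q'_C$ with head $t$.

To obtain this number, root a join tree for $q'_C$ and its head edge at the head edge. In linear time, count bottom-up the extensions of each fact to the subtree below its atom. For each neighbor of the head edge, sum these counts by the values of its answer variables. The required number is a product of one table entry per neighbor. All numbers involved fit into a constant number of words. ∎

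*Proof of (2).* By Proposition 2.2 and (1), $|T(D)|=O(|T(D)^\ast|)$. Listing $T(D)$ in linear time and then marking would therefore list $T(D)^\ast$ in linear time. If $T$ is inadmissible, Theorem 5.1 applies.

Now let $c,K,y,u$ form a gap. Take non-empty families $\mathcal A,\mathcal B$ of non-empty sets, of total size $m$. Let $y$ range over $\mathcal A$, let $u$ range over $\mathcal B$, and let the variables in $K$ range over the elements of the sets. All other variables have a single value, and the relations outside $S_c$ are empty.

An atom in $S_c$ without variables from $K$ receives all assignments. Any other atom in $S_c$ receives the assignments in which its variables from $K$ have a common value $j$, and $j$ belongs to the value of $y$ or $u$ if that variable occurs in the atom. No atom contains both $y$ and $u$, so $D$ can be built in time $O(m)$.

Let $S=S_c\setminus\{c\}$. Every assignment from the domains is a homomorphism from $q_S$. Since $K$ is connected and $y,u\in I_K$, such a homomorphism extends to $c$ exactly if the values of $y$ and $u$ intersect. As $c$ is visible, $T(D)$ contains a tuple with support $\mathrm{supp}(q_S)$ if and only if there is a disjoint pair.

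Because $y$ is quantified, every answer is determined by a set $b\in\mathcal B$ or by a pair $(b,j)$ with $j\in b$. So $|T(D)|=O(m)$, and listing in linear time would refute the disjoint pair conjecture. ∎

The second conjecture cannot be avoided either. If it fails, then the tree of Example 6.1 with $w$ as its only answer variable can be evaluated in linear time, although it has a gap.

## 7 Conclusions

Two classification problems remain open. For expressions with full outer joins, we have characterized listing in linear time but not constant delay, and Theorem 4.6 shows that another condition is needed. For the standard semantics, we have not covered pattern trees with invisible nodes below the root. Self-joins are a separate obstacle that is already present for CQs [9]. Finally, our algorithms store the answers to all rules. It would be interesting to know which admissible queries can be enumerated with memory linear in the database.

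## A Proofs for Section 2

**Proof of Lemma 2.1.** Restrictions preserve acyclicity, which gives one direction. For the other, take a join tree for $q$ with its head edge and remove the head edge. Each remaining subtree has a top atom $\alpha$ that contains all answer variables of the subtree, and different subtrees share no quantified variable. Attach each such $\alpha$ to its own restriction in a join tree for $H_q$. This is a join tree for $q$ together with edges that are contained in its atoms. ∎

**Proof of Proposition 2.2.** *(1)* We use the normal form of Galindo-Legaria [11]. Define a family $F(E)$ of sets of relation symbols, starting with $F(R)=\{\{R\}\}$. For operands $E_1,E_2$ and condition $\theta$, let $J$ consist of the sets $S_1\cup S_2$ with $S_i\in F(E_i)$ that contain all relations mentioned in $\theta$. Then $F(E)$ is

- $J$ for an inner join,
- $J\cup F(E_1)$ for a left outer join,
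- $J\cup F(E_1)\cup F(E_2)$ for a full outer join.

The rule for $S\in F(E)$ has one atom per symbol in $S$. Its variables are identified according to the conditions of all operators both of whose operands meet $S$. Its head lists all attributes of $E$, with $\ast$ for those outside $S$. Conditions (O1) and (O2) are immediate.

We show $E(D)=P_E(D)^\ast$ by induction. The answers to the rules in $J$ are the pairs of answers to rules of $E_1$ and $E_2$ that satisfy $\theta$. Improving a component preserves $\theta$. Hence the minimal pairs are the pairs of minimal tuples that satisfy $\theta$. For the same reason, a padded tuple of one operand is minimal exactly if it is minimal in that operand and has no partner among the minimal tuples of the other. This is the definition of the operators.

For (O3), let $S\in F(E)$. If $S$ lies within one operand, use induction. Otherwise, $S=S_1\cup S_2\in J$. A set in $J$ stays in $J$ when one of its two parts is enlarged within $F(E_i)$. So every lower cover of $S$ has the form $M_1\cup S_2$ or $S_1\cup M_2$, where $M_i$ is empty or a lower cover of $S_i$ in $F(E_i)$. Two lower covers of different forms have union $S$. Two of the same form are incomparable, so their sets $M_i$ are non-empty and induction applies.

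If there is no full outer join, induction shows that $F(E)$ is closed under union and intersection. Indeed, $J$ is closed under both, operand by operand. For $S\in J$ and $S'\in F(E_1)$, we have $S\cup S'\in J$ and $S\cap S'\in F(E_1)$.

Moreover, a member of $F(E)$ that meets the right operand of an operator also meets the left one. So if $S\cup S'$ meets both operands, then $S$ or $S'$ does. The equalities for $S\cup S'$ are thus those for $S$ together with those for $S'$, which gives (O4).

*(2)* Call a subtree *essential* if all its leaves other than the root are visible. It is the union of the root and the paths to the nodes in which its answer variables are new. This gives (O1), and (O2) holds via the identity.

The union of two essential subtrees is essential. Their intersection becomes essential, without a change of support, when invisible leaves other than the root are pruned repeatedly. Heads have no repeated variables, so (O4) holds. It implies (O3).

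Pruning also shows that every tuple in $T(D)$ is an answer to a rule. Conversely, every match extends to a maximal one. Hence $T(D)$ and $\bigcup_{p\in P_T}p(D)$ have the same minimal elements.

*(3)* Conditions (O1) and (O2) are immediate. A connected proper subset of a connected set $S$ can be enlarged by one atom of $S$. So lower covers have $|S|-1$ atoms, which gives (O3). If $|S|\ge2$, removing either of two leaves of a spanning tree of $S$ gives a lower cover. ∎

## B Proofs for Section 3

**Proof of Lemma 3.3.** First let $q$ have no quantified variables, and fix a join tree. For adjacent atoms $\alpha,\beta$, call a fact of $\alpha$ *ready for* $\beta$ if it extends to a homomorphism from the atoms on $\alpha$'s side of the tree edge. Keep these facts in lists indexed by the values of the variables shared by $\alpha$ and $\beta$. Also index all facts of $\beta$ by those values.

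A fact of $\alpha$ is ready for $\beta$ exactly if its matching lists from all other neighbors of $\alpha$ are non-empty. We check this when the fact is inserted and whenever one of those lists first becomes non-empty. Each fact is checked a constant number of times, so the total cost is linear.

After a fact $f$ of $\alpha$ has been inserted and the lists are updated, the new answers are those that use $f$. They exist exactly if all matching lists from the neighbors of $\alpha$ are non-empty. Nested loops over the lists directed towards $\alpha$ then produce them without dead ends.

In the general case, take a join tree for $q$ with its head edge and maintain readiness towards the head edge. For each neighbor of the head edge, project its ready facts to the answer variables, discarding duplicates. The resulting relations only grow, have linear total size, and their join is $q(D)$. Their hypergraph has the same maximal edges as $H_q$ and is thus acyclic. The first case applies. ∎

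## C Proofs for Section 4

**Proof of Lemma 4.2.** Let $N=\|D\|+1$. In round $i\geq 0$, request $2^iN$ answers. Round $0$ is the preprocessing, and it selects all its answers. A round $i\ge1$ that returns $2^iN$ answers selects $2^{i-1}N$ of them that were not selected before. This is possible because exactly $2^{i-1}N$ answers have been selected so far.

The answers selected in round $i$ are output at regular intervals during round $i+1$. That round takes time $O(2^iN)$, so the delay is constant. A round that returns fewer answers than requested has found all of them, and we finish by outputting those not yet selected. ∎
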